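\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Xin}{\mathcal{X}_{\mathrm{in}}}
\newcommand{\Xout}{\mathcal{X}_{\mathrm{out}}}
\newcommand{\nin}{n_{\mathrm{in}}}
\newcommand{\nout}{n_{\mathrm{out}}}
\newcommand{\Fin}{F_{\mathrm{in}}}
\newcommand{\Fout}{F_{\mathrm{out}}}
\newcommand{\Gr}{\mathscr{G}(D,d)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
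\renewcommand{\theassumption}{\Alph{assumption}}

\title{A Short Proof of Global Linear Convergence of Iteratively Reweighted Least Squares for Robust Subspace Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iteratively Reweighted Least Squares (IRLS) fits a subspace to corrupted data by solving a sequence of weighted PCA problems. Lerman, Li, Maunu and Zhang proved that, with dynamic smoothing and under three deterministic assumptions, it converges linearly to the true subspace from every starting point. We give a short proof of their theorem based on counting and the Cauchy--Schwarz inequality. Comparing each iterate directly with the true subspace shows that every step multiplies the sum of the inlier distances by at most $3/4$. The rate is therefore an absolute constant, and one of the three assumptions turns out to be unnecessary.
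\end{abstract}

\section{Introduction}

High-dimensional data often concentrate near a subspace of small dimension. Principal Component Analysis (PCA) is the usual way to find this subspace, but a few corrupted samples can mislead it. Robust subspace recovery (RSR) models this situation by a dataset that mixes inliers, which lie on an unknown subspace $L_\star$, with outliers. The task is to find $L_\star$ without knowing which points are which; see the survey of \citet{lerman2018overview}.

The Fast Median Subspace (FMS) algorithm of \citet{lerman2018fast} approaches RSR by IRLS. It repeats PCA, each time giving less weight to points far from the current estimate. \citet{llmz} introduced a version with dynamic smoothing, FMS-DS. Their main theorem states that, under deterministic conditions on the data, FMS-DS converges linearly to $L_\star$ from any initialization, although the underlying problem is nonconvex.

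Their proof, the only one we know of, is a descent argument on the Grassmannian built from seven lemmas. It bounds the decrease of a smoothed objective in terms of the Riemannian gradient, and bounds that gradient from below using principal vectors. It also needs the Davis--Kahan theorem to confine the iterates near $L_\star$, integration along rotations to control the outliers, and a compactness argument to obtain a rate.

\subsection{Contributions}

\begin{enumerate}
\item We prove Theorem~1 of \citet{llmz} in full from two elementary lemmas, one on the inliers and one on the outliers. We use no gradients, principal angles, eigenvector perturbation or compactness. The only outside fact needed is that PCA solves a least squares problem.
\item The same proof gives a stronger statement. The rate is $3/4$ regardless of the dimensions and the sample size. The second assumption of \citet{llmz}, which compares inlier permeance with outlier alignment, is dropped.
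\end{enumerate}

The idea is to track the sum $\Fin$ of the inlier distances rather than the objective. In the weighted least squares problem, the new iterate does at least as well as $L_\star$, so its loss on the inliers is at most its gain on the outliers. This gain is small whenever the smoothing parameter is at least a certain multiple of $\Fin$, and then $\Fin$ contracts. The smoothing rule supplies this lower bound at any starting point, and the contraction preserves it. A single induction thus covers the whole trajectory.

\subsection{Paper Organization}

Section~\ref{sec:setup} formulates the problem and discusses earlier work, and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:theory} states the theorem, derives it from the two lemmas, and compares it with the original. The lemmas are proved in Section~\ref{sec:proofs}.

\subsection{Notation}

Fix $1\le d<D$ and let $\Gr$ be the set of $d$-dimensional linear subspaces of $\R^D$. For $L\in\Gr$, let $\bP_L$ be the orthogonal projector onto $L$, let $\bQ_L=\bI-\bP_L$, and let $r_L(\bx)=\|\bQ_L\bx\|$ be the distance from $\bx$ to $L$. Inside sums over data points we omit the argument $\bx$. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\sigma_i(\cdot)$ for the spectral norm, the Frobenius norm and the $i$th largest singular value. Subspaces are compared by
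\[
s(L,L')=\|\bQ_L\bP_{L'}\|_F=\sqrt{d-\tr(\bP_L\bP_{L'})}=\tfrac1{\sqrt2}\|\bP_L-\bP_{L'}\|_F .
\]

\section{Problem Setup and Related Work}\label{sec:setup}

Section~\ref{sec:form} describes the model, and Section~\ref{sec:related} reviews the literature and identifies the ideas that we borrow.

\subsection{Problem Formulation and Background}\label{sec:form}

The data form a multiset $\calX=\Xin\cup\Xout$ of $n=\nin+\nout$ points in $\R^D$. The $\nin$ inliers $\Xin$ lie in $L_\star\in\Gr$, and $\gamma_\star=\nin/n$ is their proportion. The least absolute deviations objective is
\[
F(L)=\Fin(L)+\Fout(L),\qquad \Fin(L)=\sum_{\Xin}r_L,\qquad \Fout(L)=\sum_{\Xout}r_L .
\]

For a multiset $\mathcal Z$ of numbers $z_1\le\dots\le z_N$, define the quantile $q_\eta(\mathcal Z)=z_{\lfloor\eta N\rfloor+1}$ for $0\le\eta<1$, and $q_1(\mathcal Z)=z_N$. For $\eta<1$,
\begin{equation}\label{eq:quantile}
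q_\eta(\mathcal Z)\ge t\quad\Longleftrightarrow\quad |\{i:z_i<t\}|\le\eta N ,
\end{equation}
and the forward implication is trivially true for $\eta=1$.

\subsection{Review of Related Work}\label{sec:related}

\subsubsection{Robust Subspace Recovery}

\citet{lerman2015robust} proved recovery for a convex relaxation of the problem of minimizing $F$, using permeance and alignment statistics. \citet{maunu2019well} used related statistics to analyze gradient descent for $F$ near $L_\star$. A different reweighting method, Tyler's M-estimator, was recently shown to recover $L_\star$ up to a sharp threshold \citep{lerman2026tyler}.

The closest work is \citet{llmz}, to whom the algorithm, the assumptions and the global convergence theorem are due. We also reuse three of their observations, with proofs included. First, at least half of the inlier distances are no smaller than the smoothing parameter. Second, the quantile of all distances can be bounded below by counting inliers and outliers separately, as in their Lemma~4. Third, one can pass between $\Fin$ and $F$ by bounding the variation of $\Fout$, as in their Lemma~5, although we obtain this bound differently.

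\subsubsection{Iteratively Reweighted Least Squares}

For sparse recovery, \citet[Section~6]{daubechies2010} obtained a local linear rate by testing the weighted least squares solution against the true signal and then removing the weights with Cauchy--Schwarz. Our contraction step follows their pattern. The new points are an outlier estimate suited to subspaces (Lemma~\ref{lem:out}) and the observation that the resulting contraction holds from every initialization. The monotonicity of the smoothed objective is the standard majorization argument, used for FMS by \citet{lerman2018fast}.

Global linear rates for IRLS are known for several convex problems, including robust regression \citep{mukhoty2019,peng2022}, basis pursuit \citep{kummerle2021} and nuclear norm minimization \citep{kummerle2026}. In the last two works, which assume null space properties, the global rate depends on the dimension. The absolute rate obtained here comes from the spectral condition \eqref{eq:B3} below.

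\section{FMS with Dynamic Smoothing}\label{sec:alg}

FMS-DS takes a parameter $\gamma\in(0,1)$ and an initial subspace $L^{(0)}\in\Gr$. Write $q(L)=q_\gamma(\{r_L(\bx)\}_{\bx\in\calX})$ and $\epsilon_{-1}=\infty$. For $k=0,1,\dots$, the algorithm computes
\begin{equation}\label{eq:alg}
\epsilon_k=\min\big(\epsilon_{k-1},\,q(L^{(k)})\big),\qquad
L^{(k+1)}\in\argmin_{L\in\Gr}\ \sum_{\calX}\frac{r_L^2}{\max(r_{L^{(k)}},\epsilon_k)} .
\end{equation}
The second step is weighted PCA: $L^{(k+1)}$ is spanned by $d$ leading eigenvectors of the matrix $\sum_{\calX}\bx\bx^\top/\max(r_{L^{(k)}},\epsilon_k)$, with ties broken arbitrarily. If $\epsilon_k=0$, the algorithm stops, and we keep both sequences constant from then on.

The associated smoothed objective is
\begin{equation}\label{eq:Feps}
F_\epsilon(L)=\sum_{\calX}\ \inf_{t>\epsilon}\ \frac12\Big(t+\frac{r_L^2}{t}\Big).
\end{equation}
For $\epsilon>0$ the infimum is the value at $t=\max(r_L,\epsilon)$. Each term is thus $r_L$ if $r_L>\epsilon$ and $\epsilon/2+r_L^2/(2\epsilon)$ otherwise, as in \citet{llmz}. Also $F_0=F$.

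\section{Theoretical Analysis}\label{sec:theory}

Section~\ref{sec:main} contains the theorem and its proof. Section~\ref{sec:discussion} checks that it implies the original result, including the explicit constants.

\subsection{Main Result}\label{sec:main}

The first assumption says that no competing subspace contains many data points.

\begin{assumption}\label{as:A}
We have $\gamma\le\gamma_\star/2$. Moreover, $|\calX\cap(L_0\cup L)|<\gamma n$ whenever $L_0$ is a $(d-1)$-dimensional subspace of $L_\star$ and $L\in\Gr\setminus\{L_\star\}$.
\end{assumption}

For the second, given $\alpha_0\in(0,1)$, define
\[
\lambda=\min_{\substack{\calX'\subseteq\Xin\\|\calX'|\ge\alpha_0\nin}}\sigma_d\Big(\sum_{\calX'}\bx\bx^\top\Big),\qquad
\Lambda=\sigma_1\Big(\sum_{\Xout}\bx\bx^\top\Big),\qquad
R=q_{\alpha_0}\big(\{\|\bx\|\}_{\bx\in\Xin}\big).
\]
Its three conditions say that the inliers are well spread, that few outliers are close to any one subspace, and that the inliers dominate spectrally.

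\begin{assumption}\label{as:B}
There is $\alpha_0\in(0,\gamma/\gamma_\star)$ such that for every $L\in\Gr$ there are $\beta_1>0$ and $\beta_2\ge1$ with
\begin{align}
\Fin(L)&\le\beta_1\nin\, q_{\alpha_0}\big(\{r_L(\bx)\}_{\bx\in\Xin}\big),\label{eq:B1}\\
R&\le\beta_2\, q_{(\gamma n-\alpha_0\nin)/\nout}\big(\{r_L(\bx)\}_{\bx\in\Xout}\big)\quad\text{if }\gamma n-\alpha_0\nin\le\nout,\label{eq:B2}\\
20\beta_1\beta_2\Lambda&\le\lambda.\label{eq:B3}
\end{align}
\end{assumption}

\begin{theorem}[Global linear convergence of FMS-DS]\label{thm:main}
Under Assumptions~\ref{as:A} and~\ref{as:B}, for every $L^{(0)}\in\Gr$ and all $k\ge0$,
\begin{gather}
\Fin(L^{(k+1)})\le\tfrac34\,\Fin(L^{(k)}),\label{eq:contract}\\
0\le F(L^{(k)})-F(L_\star)\le\tfrac{23}{17}\big(\tfrac34\big)^k\big(F(L^{(0)})-F(L_\star)\big).\label{eq:rate}
\end{gather}
Furthermore, $\|\bP_{L^{(k)}}-\bP_{L_\star}\|_2=O((3/4)^k)$, and $F_{\epsilon_k}(L^{(k)})$ is nonincreasing in $k$.
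\end{theorem}

\begin{proof}
If the algorithm stops at step $k$, then $L^{(k)}$ contains more than $\gamma n$ points, so $L^{(k)}=L_\star$ by Assumption~\ref{as:A}. Hence only steps with $\epsilon_k>0$ need attention. If $\calX\subset L_\star$, the same assumption makes $L_\star$ the only minimizer in \eqref{eq:alg}, so $L^{(1)}=L_\star$ and all claims are trivial. We may therefore assume that some outlier lies outside $L_\star$. Then $\Lambda>0$, and $\lambda>0$ by \eqref{eq:B3}. Assumption~\ref{as:A}, applied to a subspace through that outlier, gives $\nin\ge2\gamma n>2$. Set
\[
K=\sqrt{\tfrac43\nin\lambda},\qquad \kappa=\frac{\nin\lambda}{20\Lambda}=\frac{3K^2}{80\Lambda}.
\]
We use two lemmas, proved in Section~\ref{sec:proofs}. The first places $\Fin$ between the subspace error and the quantile.

\begin{lemma}[Inliers]\label{lem:in}
For all $L\in\Gr$, we have $K\,s(L,L_\star)\le\Fin(L)\le\kappa\,q(L)$.
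\end{lemma}

The second limits what can be gained on the outliers by moving from $L_1$ to $L_2$, when the weights are computed at $L$.

\begin{lemma}[Outliers]\label{lem:out}
For all $L,L_1,L_2\in\Gr$ and $\epsilon>0$,
\[
\sum_{\Xout}\frac{r_{L_1}(r_{L_1}-r_{L_2})}{\max(r_L,\epsilon)}\le\Big(\frac{3K}{20}+\frac{\Lambda\,s(L,L_1)}{\epsilon}\Big)\,s(L_1,L_2).
\]
\end{lemma}

\noindent\textbf{Proof of contraction:} We prove \eqref{eq:contract} by induction, together with
\begin{equation}\label{eq:inv}
\Fin(L^{(k)})\le\kappa\,\epsilon_k .
\end{equation}
For $k=0$, \eqref{eq:inv} is Lemma~\ref{lem:in}. Assume \eqref{eq:inv} for some $k$, and write $L=L^{(k)}$, $L_+=L^{(k+1)}$, $\epsilon=\epsilon_k$ and $t(\bx)=\max(r_L(\bx),\epsilon)$. By Lemma~\ref{lem:in} and \eqref{eq:inv}, $\Lambda s(L,L_\star)/\epsilon\le\Lambda\kappa/K=3K/80$. Now compare the minimizer $L_+$ in \eqref{eq:alg} with $L_\star$, and apply $a^2-b^2\le2a(a-b)$, Lemma~\ref{lem:out} and Lemma~\ref{lem:in} in turn:
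\[
\sum_{\Xin}\frac{r_{L_+}^2}{t}
\le\sum_{\Xout}\frac{r_{L_\star}^2-r_{L_+}^2}{t}
\le2\Big(\frac{3K}{20}+\frac{3K}{80}\Big)s(L_\star,L_+)
\le\frac38\,\Fin(L_+).
\]
Since $\epsilon\le q(L)$, at most $\gamma n\le\nin/2$ inliers have $r_L<\epsilon$. They contribute no more to $\sum_{\Xin}t$ than the remaining inliers, for which $t=r_L\ge\epsilon$. Thus $\sum_{\Xin}t\le2\Fin(L)$, and Cauchy--Schwarz gives
\[
\Fin(L_+)^2\le\Big(\sum_{\Xin}t\Big)\Big(\sum_{\Xin}\frac{r_{L_+}^2}{t}\Big)\le\frac34\,\Fin(L)\,\Fin(L_+).
\]
This is \eqref{eq:contract}. In particular $\Fin(L_+)\le\kappa\epsilon_k$, while $\Fin(L_+)\le\kappa q(L_+)$ by Lemma~\ref{lem:in}. So \eqref{eq:inv} holds for $k+1$, and the induction is complete. By Lemma~\ref{lem:in} again,
\[
\|\bP_{L^{(k)}}-\bP_{L_\star}\|_2\le\sqrt2\,s(L^{(k)},L_\star)\le\frac{\sqrt2}{K}\Big(\frac34\Big)^k\Fin(L^{(0)}).
\]

\noindent\textbf{Proof of the rate for $F$:} In Lemma~\ref{lem:out}, take $L=L_1$ and let $\epsilon$ be smaller than every positive value of $r_{L_1}$ on the data. Each summand is then at least $r_{L_1}-r_{L_2}$, so $\Fout(L_1)-\Fout(L_2)\le\frac{3K}{20}s(L_1,L_2)$. By symmetry and Lemma~\ref{lem:in}, $|\Fout(L)-\Fout(L_\star)|\le\frac3{20}\Fin(L)$ for every $L$. Equivalently,
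\[
\tfrac{17}{20}\Fin(L)\le F(L)-F(L_\star)\le\tfrac{23}{20}\Fin(L),
\]
and \eqref{eq:rate} follows from \eqref{eq:contract}.

\medskip
\noindent\textbf{Proof of monotonicity:} Let $L$, $L_+$ and $t$ be as in the induction step. Since $t\ge\epsilon_k\ge\epsilon_{k+1}$, \eqref{eq:Feps} and \eqref{eq:alg} give
\[
F_{\epsilon_{k+1}}(L_+)\le\frac12\sum_{\calX}\Big(t+\frac{r_{L_+}^2}{t}\Big)\le\frac12\sum_{\calX}\Big(t+\frac{r_L^2}{t}\Big)=F_{\epsilon_k}(L).\qedhere
\]
\end{proof}

\subsection{Discussion of Assumptions and Constants}\label{sec:discussion}

\noindent\textbf{Assumptions:} Assumption~\ref{as:A} is Assumption~1 of \citet{llmz}. Their Assumption~3 consists of \eqref{eq:B1}, \eqref{eq:B2} and $20\beta_1\beta_2\Lambda\le\lambda\sin\theta_0$ for an angle $\theta_0$, so it implies Assumption~\ref{as:B}. Their Assumption~2 is the inequality $S_{\mathrm{in}}\cos\theta_0\ge3\sqrt d\,S_{\mathrm{out}}$ between the permeance and alignment statistics. We do not use it, because Lemma~\ref{lem:out} draws the necessary control of the outliers from Assumption~\ref{as:B}.

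\medskip
\noindent\textbf{Constants:} Their Theorem~1 asserts convergence of the projectors, monotonicity of $F_{\epsilon_k}(L^{(k)})$, and the upper bound in \eqref{eq:rate} with a factor $Cc^k$ for some $C\ge1$ and $c<1$. The explicit factor in their proof is $C'c^{\max(k-1,0)}$, where $C'\ge2$ and, in their notation,
\[
c=1-\frac{\Delta^2}{2C_0\|\bX\|^2},\qquad \Delta^2\le\frac{\nin\|\bX\|^2}{4d},\qquad C_0\ge\frac n2 .
\]
Hence $c\ge1-\gamma_\star/(4d)\ge3/4$, and \eqref{eq:rate} also implies this explicit bound for every $k$.

\section{Additional Proofs}\label{sec:proofs}

We now prove the two lemmas. Recall that $\lambda,\Lambda>0$, $\nin\ge3$ and $\alpha_0\nin<\gamma n\le\nin/2$. Fix $L\in\Gr$, take $\beta_1,\beta_2$ from Assumption~\ref{as:B}, and put
\[
j=\lceil\alpha_0\nin\rceil,\qquad m=\lfloor\gamma n-\alpha_0\nin\rfloor,\qquad a=q_{\alpha_0}\big(\{r_L(\bx)\}_{\bx\in\Xin}\big).
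\]
Call an outlier \emph{near} if $r_L<R/\beta_2$, and \emph{far} otherwise. There are at most $m$ near outliers. This follows from \eqref{eq:B2} and \eqref{eq:quantile} if $\gamma n-\alpha_0\nin\le\nout$, and otherwise $\nout\le m$. Also, by the definition of $\lambda$,
\begin{equation}\label{eq:psd}
\sum_{\calX'}\bx\bx^\top\succeq\lambda\bP_{L_\star}\quad\text{for every collection $\calX'$ of $j$ inliers.}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:in}]
Let $\calX'$ consist of $j$ inliers closest to $L$, and write $\Fin(L)=u+v$ with $u=\sum_{\calX'}r_L$. Since $j\le(\nin+1)/2$, at least $\nin/3$ inliers lie outside $\calX'$. Hence $r_L\le3v/\nin$ on $\calX'$, and \eqref{eq:psd} gives the first inequality:
\[
\lambda\,s(L,L_\star)^2=\lambda\tr(\bQ_L\bP_{L_\star})\le\sum_{\calX'}r_L^2\le\frac{3uv}{\nin}\le\frac{3\Fin(L)^2}{4\nin}.
\]

For the second, $r_L(\bx)\le\|\bx\|$ implies $a\le R$. So the points with $r_L<a/\beta_2$ comprise at most $\alpha_0\nin$ inliers and at most $m$ outliers, hence at most $\gamma n$ points. By \eqref{eq:quantile}, $a\le\beta_2q(L)$. Now \eqref{eq:B1} and \eqref{eq:B3} give $\Fin(L)\le\beta_1\beta_2\nin q(L)\le\kappa q(L)$.
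\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:out}]
Both sides are continuous in $L$, so we may assume $L\ne L_\star$. Write $t=\max(r_L,\epsilon)$, $\nu=\beta_2\Lambda/\lambda$, $\bM=\bQ_{L_1}\bP_{L_2}$ and $\delta=\|\bM\|_F=s(L_1,L_2)$. Since
\[
r_{L_1}(r_{L_1}-r_{L_2})\le\langle\bQ_{L_1}\bx,\ \bQ_{L_1}\bx-\bQ_{L_2}\bx\rangle=\bx^\top\bM\bx,
\]
it suffices to bound $\sum_{\Xout}\bx^\top\bM\bx/t$.

\medskip
\noindent\textbf{Far outliers:} Taking traces in \eqref{eq:psd} for $j$ inliers of smallest norm gives $d\lambda\le jR^2$. In particular $R>0$, and $\bE=\sum_{\mathrm{far}}\bx\bx^\top/t$ satisfies $\|\bE\|_2\le\beta_2\Lambda/R\le\nu\sqrt{j\lambda/d}$. Therefore
\[
\sum_{\mathrm{far}}\frac{\bx^\top\bM\bx}{t}=\tr(\bP_{L_2}\bE\bM)\le\sqrt d\,\|\bE\|_2\,\delta\le\nu\sqrt{j\lambda}\;\delta .
\]

\noindent\textbf{Near outliers:} We have $\bx^\top\bM\bx\le\|\bQ_{L_1}\bx\|\,\|\bM\bx\|$ and $\|\bQ_{L_1}\bx\|\le r_L+\|\bQ_{L_1}\bP_L\bx\|$. Moreover, $\sum_{\Xout}\|\bB\bx\|^2\le\Lambda\|\bB\|_F^2$ for every matrix $\bB$. By Cauchy--Schwarz,
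\[
\sum_{\mathrm{near}}\frac{\bx^\top\bM\bx}{t}
\le\sum_{\mathrm{near}}\Big(1+\frac{\|\bQ_{L_1}\bP_L\bx\|}{\epsilon}\Big)\|\bM\bx\|
\le\Big(\sqrt{m\Lambda}+\frac{\Lambda\,s(L,L_1)}{\epsilon}\Big)\delta .
\]

\noindent\textbf{The constant:} It remains to check that $\sqrt{m\Lambda}+\nu\sqrt{j\lambda}\le3K/20$. Let $p=\nin-\lfloor\alpha_0\nin\rfloor>\nin/2$. At least $p$ inliers have $r_L\ge a$, so $pa\le\Fin(L)\le\beta_1\nin a$. As $\Fin(L)>0$ by Lemma~\ref{lem:in}, this forces $p\le\beta_1\nin$. Then \eqref{eq:B3} gives $p\nu\le\nin/20$, and so $\nu\le1/10$. Next, $2m+j<\nin-\alpha_0\nin+1\le p+1$, so $2m+j\le p$. Using $\Lambda\le\nu\lambda$ and Cauchy--Schwarz,
\[
\big(\sqrt{m\Lambda}+\nu\sqrt{j\lambda}\big)^2
\le\lambda\,(2m+j)\Big(\frac\nu2+\nu^2\Big)
\le\lambda\,\frac{\nin}{20}\Big(\frac12+\frac1{10}\Big)
=\Big(\frac{3K}{20}\Big)^2.\qedhere
\]
\end{proof}

\section{Conclusion}

Global linear convergence of FMS-DS follows from a one-step contraction of the inlier distances, obtained by comparing the weighted PCA solution with the true subspace. The argument needs fewer hypotheses than the original one and gives the absolute rate $3/4$, which we have not tried to optimize. We have treated only linear subspaces and noiseless inliers. It would be interesting to know whether the same comparison can handle noise, or can make the local affine guarantee of \citet{llmz} global.

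\begin{thebibliography}{11}

\bibitem[Daubechies et~al.(2010)Daubechies, DeVore, Fornasier, and G{\"u}nt{\"u}rk]{daubechies2010}
I.~Daubechies, R.~DeVore, M.~Fornasier, and C.~S. G{\"u}nt{\"u}rk.
Iteratively reweighted least squares minimization for sparse recovery.
\emph{Communications on Pure and Applied Mathematics}, 63(1):1--38, 2010.

\bibitem[K{\"u}mmerle et~al.(2021)K{\"u}mmerle, Mayrink~Verdun, and St{\"o}ger]{kummerle2021}
C.~K{\"u}mmerle, C.~Mayrink~Verdun, and D.~St{\"o}ger.
Iteratively reweighted least squares for basis pursuit with global linear convergence rate.
In \emph{Advances in Neural Information Processing Systems}, volume~34, pages 2873--2886, 2021.

\bibitem[K{\"u}mmerle et~al.(2026)K{\"u}mmerle, Masak, and St{\"o}ger]{kummerle2026}
C.~K{\"u}mmerle, T.~Masak, and D.~St{\"o}ger.
Tight majorizations and convergence rates of nuclear norm minimization IRLS.
arXiv:2608.23765, 2026.

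\bibitem[Lerman and Maunu(2018a)]{lerman2018fast}
G.~Lerman and T.~Maunu.
Fast, robust and non-convex subspace recovery.
\emph{Information and Inference}, 7(2):277--336, 2018a.

\bibitem[Lerman and Maunu(2018b)]{lerman2018overview}
G.~Lerman and T.~Maunu.
An overview of robust subspace recovery.
\emph{Proceedings of the IEEE}, 106(8):1380--1410, 2018b.

\bibitem[Lerman and Zhang(2026)]{lerman2026tyler}
G.~Lerman and T.~Zhang.
The sharp phase transition of Tyler's M-estimator for robust subspace recovery.
arXiv:2606.06782, 2026.

\bibitem[Lerman et~al.(2015)Lerman, McCoy, Tropp, and Zhang]{lerman2015robust}
G.~Lerman, M.~B. McCoy, J.~A. Tropp, and T.~Zhang.
Robust computation of linear models by convex relaxation.
\emph{Foundations of Computational Mathematics}, 15(2):363--410, 2015.

\bibitem[Lerman et~al.(2025)Lerman, Li, Maunu, and Zhang]{llmz}
G.~Lerman, K.~Li, T.~Maunu, and T.~Zhang.
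Global convergence of iteratively reweighted least squares for robust subspace recovery.
arXiv:2506.20533, 2025.

\bibitem[Maunu et~al.(2019)Maunu, Zhang, and Lerman]{maunu2019well}
T.~Maunu, T.~Zhang, and G.~Lerman.
A well-tempered landscape for non-convex robust subspace recovery.
\emph{Journal of Machine Learning Research}, 20(37), 2019.

\bibitem[Mukhoty et~al.(2019)Mukhoty, Gopakumar, Jain, and Kar]{mukhoty2019}
B.~Mukhoty, G.~Gopakumar, P.~Jain, and P.~Kar.
Globally-convergent iteratively reweighted least squares for robust regression problems.
In \emph{International Conference on Artificial Intelligence and Statistics}, pages 313--322, 2019.

\bibitem[Peng et~al.(2022)Peng, K{\"u}mmerle, and Vidal]{peng2022}
L.~Peng, C.~K{\"u}mmerle, and R.~Vidal.
Global linear and local superlinear convergence of IRLS for non-smooth robust regression.
In \emph{Advances in Neural Information Processing Systems}, volume~35, 2022.

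\end{thebibliography}

\end{document}
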